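# The Minimax Sample Size for Learning the Conditional Independence Graph of a Time Series under an Autocovariance Moment Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider recovering the conditional independence graph (CIG) of a $p$-dimensional stationary Gaussian process from $N$ consecutive samples. We work on the process class of Jung (2014): bounded spectrum, node degrees at most $s$, edge strengths at least $\rho$, and autocovariance moment $\sum_m|m|\,\|\mathbf R[m]\|_\infty\le\mu$. Jung's theorem requires order $s^6\mu^2\rho^{-4}\log p$ samples on this class. We show that, for bounded degree, the necessary and sufficient sample size is of order
$$\frac{\log p}{\rho^2}+\frac{(\mu\log p)^{2/5}}{\rho^{12/5}}+\frac{\mu}{\rho},$$
and that a polynomial-time scheme attains it. We prove the analogous law for moments of every order $\alpha>0$. For growing degree, we weaken Jung's smoothness requirement by a factor $\sqrt s$, which is optimal, and we determine the sample size up to a power of $s$.

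## I. Introduction

The CIG of a vector time series joins two components when they remain dependent after conditioning on the trajectories of all the others [2]. Graphical model selection (GMS) is the task of finding this graph from a finite record. We ask how long the record must be when no parametric model is available and temporal dependence is limited only through a moment of the autocovariance function (ACF).

**Existing Work.** Jung [1] combined a Blackman–Tukey spectrum estimator, with lag window $w$, and the multitask LASSO. For a spectrum with eigenvalues in $[1,U]$, that method errs with probability at most $\delta$ if
$$N\ge C\,\frac{s^3\|w\|_1^2}{\rho^2}\log\frac{Np}{\delta},\qquad \sum_m h_1[m]\,\|\mathbf R[m]\|_\infty\le\frac{\rho}{256\,U s^{3/2}}, \tag{1}$$
where $h_1[m]=|1-w[m](1-|m|/N)|$. The resulting sample size is quadratic in the correlation width $\mu$.

Hannak, Jung and Görtz [3] proved a lower bound of order $\rho^{-2}\log p$. They matched it for graphs of degree one when all components share one scalar filter. This suggested that the correlation width might be irrelevant, and [1] left the discrepancy open.

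Later methods use penalized likelihoods [4], [5], [7], [8], constrained $\ell_1$ minimization [6], or delay embeddings [9]. Several cover non-Gaussian or long-memory processes, which we do not. Their guarantees rest on estimating the relevant matrices to within the edge strength. For example, the spectral error bound of [8], with dependence decay exponent $\alpha<2$, falls below $\rho$ only when $N\gtrsim\rho^{-2-1/\alpha}$. The analysis in [10] assumes independent blocks of i.i.d. samples, which a stationary series provides only approximately.

**Contribution.** For bounded degree, we determine the minimax sample size up to constant factors, jointly in $p,\delta,\rho$ and $\mu$. The correlation width enters with exponent $2/5$ when edges are weak, and linearly when it is very large.

The scheme tests for edges at sample sizes too small to estimate the spectrum to accuracy $\rho$. Its core is a convex spectrum estimator that is well conditioned, nearly unbiased, and stable under perturbations of the data.

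Several ideas are borrowed.

- The exponent of $\rho$ in the middle term is known from signal detection in white noise over Besov and $\ell_1$ bodies, as are thresholded energy statistics and sparse random-sign priors [11]–[13]. Testing rates appear in variable selection in [14].
- Neumann series with a fresh sample in each factor are used in [15].
- Our greedy search adapts [16], [17], and our exhaustive search resembles the support test of [18].

**Outline of the Paper.** Section II defines the process class and Section III the scheme. Section IV gives sufficient conditions, and Section V gives necessary ones. Proofs of the lemmas and of the lower bound are in the appendices.

*Notation and basic definitions.* We write $j=\sqrt{-1}$ and $[p]=\{1,\dots,p\}$. For a matrix, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_\infty$ the largest entry magnitude, and $\|\cdot\|_1$ the sum of the entry magnitudes. The plain norm $\|\cdot\|$ is Euclidean (Frobenius) for arrays, and is the corresponding $L^2[0,1)$ norm for functions of $\theta$. Its real inner product is $\langle\cdot,\cdot\rangle$. Positive constants $c,C$ depend only on $U$ and $\alpha$. Unnumbered constants may change between occurrences.

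## II. Problem Formulation

Let $\mathbf x[t]\in\mathbb R^p$, $p\ge2$, be a zero-mean stationary Gaussian process with summable ACF $\mathbf R[m]=\mathrm E\,\mathbf x[m]\mathbf x^T[0]$. Its spectral density matrix (SDM) is $\mathbf S(\theta)=\sum_m\mathbf R[m]e^{-j2\pi\theta m}$. Put $\boldsymbol\Omega=\mathbf S^{-1}$. The neighborhood of node $r$ in the CIG is $\mathcal N(r)=\{i\ne r:\Omega_{ri}\not\equiv0\}$ [2].

We use the four assumptions of [1], with weight function $|m|^\alpha$.

**Assumption 1.** $\mathbf I\preceq\mathbf S(\theta)\preceq U\mathbf I$ for all $\theta$.

**Assumption 2.** $|\mathcal N(r)|\le s$ for all $r$, where $s\ge1$.

**Assumption 3.** $\|\Omega_{ri}/\Omega_{rr}\|\ge\rho$ whenever $i\in\mathcal N(r)$, where $0<\rho\le1$.

**Assumption 4.** $\sum_m|m|^\alpha\|\mathbf R[m]\|_\infty\le\mu$, where $\alpha,\mu>0$.

Call this class $\mathcal M$. For $0<\delta\le1/4$, let $N^\star$ be the least $N$ for which some method, given $\mathbf x[1],\dots,\mathbf x[N]$, returns the CIG with probability at least $1-\delta$ throughout $\mathcal M$. Define
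$$\ell=\log\frac p\delta,\qquad \gamma=\frac{2\alpha}{4\alpha+1},\qquad W_0=\Big(\frac{s\mu}{\rho}\Big)^{1/\alpha}.$$

Every edge has $\|\Omega_{ri}\|\ge\rho/U$, while $\sum_i\|\Omega_{ri}\|^2\le1$. In the upper bounds we may therefore assume $s\le\min\{p,U^2/\rho^2\}$.

## III. The Selection Scheme

The scheme uses a lag horizon $W>0$ and the quantities
$$q=\lceil50U^3s\rceil,\qquad \zeta=\frac{\rho^2}{4U^4},\qquad \varepsilon=c_1\rho,$$
where $c_1$ is a small constant.

Fix a node $r$. For $\mathcal A\subseteq[p]\setminus\{r\}$ with $|\mathcal A|<q$, put $V=\mathcal A\cup\{r\}$, and let $\mathbf S_V$ be the corresponding principal submatrix. For $\mathcal J\subseteq\mathcal A$ define
$$\mathbf y=\mathbf S_V^{-1}\mathbf e_r,\qquad G(\mathcal A,\mathcal J)=\|\mathbf y_{\mathcal J}\|^2 .$$
If $\mathcal A\supseteq\mathcal N(r)$, then $\mathbf y$, padded with zeros, equals $\boldsymbol\Omega\mathbf e_r$. We estimate the scores $G$ and use them to search for $\mathcal N(r)$.

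### A. SDM Estimation

Given parameters $(n,W,\varepsilon)$ and a small constant $c_0$, set
$$M=\lfloor W\rfloor,\quad K=n\varepsilon^2,\quad\sigma=q+\log n,\quad L=\min\{M,\lfloor c_0n/\sigma\rfloor\}.$$
From a segment of $n+M$ samples, compute
$$\widehat{\mathbf R}[m]=\frac1n\sum_{t=1}^n\mathbf x_V[t+m]\mathbf x_V^T[t],\qquad \widehat{\mathbf R}[-m]=\widehat{\mathbf R}^T[m],\qquad 0\le m\le M .$$
Let $\mathcal P$ be the space of real matrix sequences $(\mathbf P[m])_{|m|\le M}$ with $\mathbf P[-m]=\mathbf P^T[m]$. We identify each sequence with its Fourier transform $\mathbf P(\theta)$. Define the penalty
$$J(\mathbf P)=\sum_{|m|\le M}\tau_m\|\mathbf P[m]\|_1,\qquad \tau_m=\begin{cases}(\varepsilon/q)(|m|/W)^\alpha,&K>q^2,\\0,&K\le q^2.\end{cases}$$
The SDM estimate is
$$\widehat{\mathbf S}=\arg\min_{\mathbf P\in\mathcal K}\ \tfrac12\|\mathbf P-\widehat{\mathbf R}\|^2+J(\mathbf P). \tag{2}$$
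The convex set $\mathcal K\subset\mathcal P$ is defined by $\frac12\mathbf I\preceq\mathbf P(\theta)\preceq2U\mathbf I$ for all $\theta$. When $L<M$, we also require
$$\sum_{|m|>L}\|\mathbf P[m]\|_\infty\le(\varepsilon/q)(W/L)^\alpha. \tag{3}$$

### B. Score Estimation

Inverting $\widehat{\mathbf S}$ would turn its variance into bias. We instead expand the inverse in a Neumann series and give each factor its own segment. Later factors have less influence, so their segments can be shorter.

Let $n=\lfloor N/25\rfloor$ and $k_*=\lceil4U\log(1/\varepsilon)\rceil$. For $1\le k\le k_*$, put
$$n_k=\lceil n/k^2+n/k_*\rceil,\qquad W_k=W/k^2,\qquad\varepsilon_k=\varepsilon k^{1+2\alpha}.$$
Lay out consecutive time slots of lengths $3n_1,\dots,3n_{k_*}$. Under the conditions of Section IV we have $W_k\le n_k$, and the slots occupy at most $12n$ samples.

Compute $\widehat{\mathbf S}_k$ by (2) from the beginning of slot $k$, with parameters $(n_k,W_k,\varepsilon_k)$. Set
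$$\mathbf F_k=\mathbf I-\frac{\widehat{\mathbf S}_k}{2U},\qquad\hat{\mathbf y}=\frac1{2U}\sum_{k=0}^{k_*}\mathbf F_1\cdots\mathbf F_k\,\mathbf e_r .$$
Repeat the construction on the data shifted by $13n$ to obtain $\tilde{\mathbf y}$. The estimated score is
$$\widehat G(\mathcal A,\mathcal J)=\langle\hat{\mathbf y}_{\mathcal J},\tilde{\mathbf y}_{\mathcal J}\rangle .$$

### C. Neighborhood Search

Either algorithm below is run for every node $r$. We write $i$ for the singleton $\{i\}$.

**Algorithm 1 (greedy).** Start with $\mathcal A=\emptyset$. Repeat the following at most $R_*=\lceil16U^2s\log(U/\rho)\rceil+1$ times.

1. Find $i\notin\mathcal A\cup r$ maximizing $\widehat G(\mathcal A\cup i,i)$. If there is no such node, or the maximum is at most $\zeta$, leave the loop. Otherwise add $i$ to $\mathcal A$.
2. If $|\mathcal A|=q-1$, delete an element $i$ minimizing $\widehat G(\mathcal A,i)$.

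Return $\{i\in\mathcal A:\widehat G(\mathcal A,i)>\zeta\}$.

**Algorithm 2 (exhaustive).** Say that a set $\mathcal A$ with $|\mathcal A|\le s$ *passes* if $\widehat G(\mathcal A\cup\mathcal J,\mathcal J)\le\zeta|\mathcal J|$ for every $\mathcal J$ disjoint from $\mathcal A\cup r$ with $1\le|\mathcal J|\le s$. Return a smallest passing set, or $\emptyset$ if none passes.

### D. Numerical Implementation

By the matrix Fejér–Riesz theorem, (2) is a semidefinite program of size polynomial in $q$ and $M$ [22]. A feasible point within $\varepsilon^2$ of the minimizer suffices: by (17) below, it changes the scores by at most $C\varepsilon^2$. The remaining operations are products and inner products of trigonometric polynomials. Algorithm 1 evaluates at most $2p^2(R_*+1)$ scores in total, so its running time is polynomial in $p$ and $N$.

## IV. Selection Consistency of the Proposed Scheme

*Deterministic Part.* Call an estimated score **$d$-accurate** if
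$$|\widehat G-G|\le\frac G2+\frac{d\,\zeta}{16U}.$$

**Lemma IV.1.** Let Assumptions 1–3 hold and fix $r$.

(a) There is a nonrandom family $\mathfrak F_r$ of node sets, with
$$\log|\mathfrak F_r|\le Cs\min\{\log p,\ \log(2s)\log(2/\rho)\},$$
that has the following property. If $\widehat G(\mathcal A\cup i,i)$ is $1$-accurate for all $\mathcal A\in\mathfrak F_r$ and $i\neq r$ with $|\mathcal A\cup i|<q$, then Algorithm 1 returns $\mathcal N(r)$.

(b) If every $\widehat G(\mathcal A,\mathcal J)$ is $(|\mathcal A\triangle\mathcal N(r)|+|\mathcal J|)$-accurate, then Algorithm 2 returns $\mathcal N(r)$.

*Proof.* Appendix A.

*Stochastic Part.* The only smoothness property we use is
$$\sum_m\min\{1,|m|/W\}^\alpha\,\|\mathbf R[m]\|_\infty\le\varepsilon/q. \tag{4}$$
The effective number of lags that contribute noise to (2) is
$$D=1+W\min\{1,q^2/K\}^{1/(2\alpha)}.$$

**Lemma IV.2.** There are constants $c_0,C_1$ for which the following holds. Suppose that Assumption 1 and (4) hold, that $\varepsilon\le1/4$, and that $n\ge\max\{W,\varepsilon^{-2},C_1q\}$. If $L<M$, suppose also that $K\ge C_1\sigma^{3+2\alpha}$, and put $\xi^2=\varepsilon^2\sigma^{3+2\alpha}/\sqrt n$. If $L=M$, put $\xi=0$. Then
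$$\|\mathrm E\widehat{\mathbf S}-\mathbf S_V\|\le C\varepsilon, \tag{5}$$
$$\int_0^1\sup_{\|\mathbf u\|=\|\mathbf v\|=1}\mathrm E\big|\mathbf u^H(\widehat{\mathbf S}-\mathbf S_V)(\theta)\mathbf v\big|^2d\theta\le C(\varepsilon^2+D/n). \tag{6}$$
Moreover, there is a set $\mathcal T$ of data segments, of probability at least $1-n^{-10}$, such that for every $x\in\mathcal T$ and every segment $x'$,
$$\|\widehat{\mathbf S}(x')-\widehat{\mathbf S}(x)\|\le C\big(\|x'-x\|/\sqrt n+\xi\big). \tag{7}$$

*Proof.* Appendix C.

In (7), $x'$ need not belong to $\mathcal T$. This is what gives exponentially small error probabilities in the next lemma. Put $a=8(\alpha+1)^2$.

**Lemma IV.3.** There are constants $c_2,C_2,C_3$ for which the following holds. Let Assumption 1 and (4) hold, and let $\varepsilon\le c_2$ and $t\ge1$. Suppose that
$$K\ge C_2\Big(t+\min\{q^{\gamma/\alpha}(Wt)^\gamma,(Wt)^{1/2}\}\Big),\qquad n\ge C_2(W+qk_*), \tag{8}$$
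and that at least one of $n\ge C_2qW$ and $K\ge q^a$ holds. Then, for fixed $r,\mathcal A,\mathcal J$ and any $d\ge\max\{1,|\mathcal J|\}$,
$$\mathrm P\{|\widehat G-G|>G/2+C_3d\varepsilon^2\}\le8e^{-dt}.$$

*Proof.* Appendix D.

*Main Result.* Define
$$\Phi(t)=\frac{t+\min\{s^{\gamma/\alpha}(Wt)^\gamma,(Wt)^{1/2}\}}{\rho^2}+W+\min\Big\{sW,\frac{s^a}{\rho^2}\Big\}$$
and $\ell_1=\ell+s\min\{\log p,\log(2s)\log(2/\rho)\}$. Note that $\ell_1\le2s\ell$.

**Theorem IV.4.** For every $U\ge1$ and $\alpha>0$ there are constants $c_*,C_*$ with the following property. Let the process satisfy Assumptions 1–3 and
$$\sum_m\min\{1,|m|/W\}^\alpha\,\|\mathbf R[m]\|_\infty\le c_*\,\rho/s. \tag{9}$$
Then Algorithm 1 returns the CIG with probability at least $1-\delta$ if $N\ge C_*\Phi(\ell_1)$. Algorithm 2 does so if $N\ge C_*\Phi(\ell)$. Every process in $\mathcal M$ satisfies (9) with $W=c_*^{-1/\alpha}W_0$.

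*Proof.* Choose $c_1\le\min\{c_2,1/U\}$ so that $C_3\varepsilon^2\le\zeta/(16U)$. With $c_*=c_1/(51U^3)$, condition (9) implies (4). Since $s\le\min\{p,\varepsilon^{-2}\}$,
$$s\log\varepsilon^{-2}=s\log s+s\log(\varepsilon^{-2}/s)\le\varepsilon^{-2}(1+\log p).$$
Hence $qk_*\le C\ell/\rho^2$. For large $C_*$, the hypotheses of Lemma IV.3 therefore hold for the two choices of $t$ below.

For Algorithm 1, take $t=\log(8p^2/\delta)+\max_r\log|\mathfrak F_r|\le C\ell_1$. A union bound over the scores in Lemma IV.1(a), for all nodes, bounds the error probability by $\delta$.

For Algorithm 2, take $t=6\ell$. For each node, at most $(2p)^d$ pairs $(\mathcal A,\mathcal J)$ have $|\mathcal A\triangle\mathcal N(r)|+|\mathcal J|=d$. The error probability is thus at most $8p\sum_{d\ge1}(2p)^d(\delta/p)^{6d}\le\delta$.

Finally, on $\mathcal M$ the left side of (9) is at most $\mu/W^\alpha$. ∎

Condition (9) becomes weaker as $W$ grows. One may therefore use the largest $W$ that the sample size permits, and $\mu$ need not be known.

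To compare with (1), take the Gaussian window $w[m]=e^{-m^2/W^2}$, $W\ge1$, used in the experiments of [1]. It has $\|w\|_1\asymp W$ and $h_1[m]\ge\frac12\min\{1,|m|/W\}^2$. Up to constants, (9) with $\alpha=2$ relaxes the tolerance $\rho/s^{3/2}$ in (1) to $\rho/s$. For bounded degree, the sample size falls from $W^2\ell/\rho^2$ to $(\ell+(W\ell)^{4/9})/\rho^2+W$.

No other window makes (1) competitive on $\mathcal M$. For $U\ge2$ and each $m\ge1$, the class contains the process with
$$\mathbf R[0]=\tfrac{1+U}2\mathbf I,\qquad \mathbf R[\pm m]=\min\{\tfrac14,\tfrac{\mu}{2m^\alpha}\}\mathbf I,$$
and no other nonzero lags. So (1) forces $|w[m]|\ge1/2$ whenever $m^\alpha\le s^{3/2}\mu/\rho$. For $\alpha=1$, it then demands $N\gtrsim s^6\mu^2\ell/\rho^4$. Algorithm 1 needs at most order
$$\frac{s\ell}{\rho^2}+\frac{(s^3\mu\ell)^{2/5}}{\rho^{12/5}}+\frac{s^2\mu}{\rho}.$$

## V. Necessary Sample Size

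**Theorem V.1.** For every $U>1$ and $\alpha>0$ there are constants $c,\rho_0$ such that, if $\rho\le\rho_0$, $s\le\rho^{-2}$ and $p\ge4(s+1)^2$, then
$$N^\star\ge c\left(\frac{\ell}{\rho^2}+\frac{(W_0\ell)^\gamma}{\rho^2}+W_0\right).$$
Under the same conditions, Theorem IV.4 fails for every method and every $N$ if $c_*$ in (9) is replaced by a sufficiently large constant.

*Proof.* Appendix E.

Combining Theorem IV.4 with the case $s=1$ of Theorem V.1 gives the minimax law.

**Corollary V.2.** Fix $U>1$, $\alpha>0$ and $s\ge1$. Uniformly over $p\ge16$, $\delta\le1/4$, $\rho\le\rho_0$ and $\mu>0$,
$$N^\star\asymp\frac{\ell}{\rho^2}+\frac1{\rho^2}\Big(\frac{\mu\,\ell^\alpha}{\rho}\Big)^{2/(4\alpha+1)}+\Big(\frac\mu\rho\Big)^{1/\alpha}.$$
This order is attained in polynomial time.

Theorem V.1 also shows that polynomial growth in the degree is unavoidable on $\mathcal M$. We do not determine that growth exactly. If $s^a\le\ell+(W_0\ell)^\gamma+\rho^2W_0$, the bound for Algorithm 2 differs from the lower bound only by a factor $s^{2/(4\alpha+1)}$ in the middle term. For larger $s$, the last terms may also differ by a factor $s$.

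## VI. Conclusion

For bounded degree, the cost of GMS under an ACF moment constraint has three parts: locating an edge among $p$ nodes, detecting dependence spread over unknown lags, and observing the longest lag at which an edge can hide. A single polynomial-time scheme meets all three bounds. The exact dependence on a growing degree remains open, as does the dependence on $U$, which we have not tracked.

## Appendix A: Proof of Lemma IV.1

Write $\mathcal N=\mathcal N(r)$. Pad $\mathbf y$ with zeros and put $\mathbf z=\mathbf y-\boldsymbol\Omega\mathbf e_r$. Then $\mathbf S\mathbf z=\mathbf S\mathbf y-\mathbf e_r$ vanishes on $V$. Define
$$\Psi(\mathcal A)=\langle\mathbf z,\mathbf S\mathbf z\rangle=\int_0^1(\Omega_{rr}-y_r)\,d\theta\in[0,1].$$
Since $\Psi\ge\|\mathbf z\|^2$,
$$\Psi(\mathcal A)\ge|\mathcal N\setminus\mathcal A|\,\rho^2/U^2+\sum_{i\in\mathcal A\setminus\mathcal N}G(\mathcal A,i). \tag{10}$$
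Only the coordinates in $\mathcal N\setminus\mathcal A$ contribute to $\langle\mathbf z,\mathbf S\mathbf z\rangle$. The Cauchy–Schwarz inequality and $\mathbf S^2\preceq U\mathbf S$ give
$$\Psi\le\sum_{i\in\mathcal N\setminus\mathcal A}\|(\mathbf S\mathbf y)_i\|^2\le\sum_{i\notin V}\|(\mathbf S\mathbf y)_i\|^2\le U\Psi. \tag{11}$$
For $i\notin V$, let $\mathbf y'$ correspond to $\mathcal A\cup i$, and let $b=(\mathbf S_{V\cup i}^{-1})_{ii}\in[1/U,1]$. Block inversion gives $y'_i=-b(\mathbf S\mathbf y)_i$ and $y'_r=y_r+|y_i'|^2/b$. With $G=G(\mathcal A\cup i,i)$, it follows that
$$G\le\|(\mathbf S\mathbf y)_i\|^2\le U^2G,\qquad G\le\Psi(\mathcal A)-\Psi(\mathcal A\cup i)\le UG. \tag{12}$$

*(a)* Suppose $\mathcal N\not\subseteq\mathcal A$, and set $g=\Psi(\mathcal A)/(4U^2|\mathcal N\setminus\mathcal A|)$. By (10), $g\ge\zeta$. A *legal move* adds a node with true score at least $g$. If the set then has $q-1$ elements, the move also deletes a node with true score at most $g/(2U)$. Let $\mathfrak F_r$ consist of all sets reachable from $\emptyset$ by legal moves, including the intermediate sets.

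By (12), a legal move lowers $\Psi$ by at least $g/2\ge\Psi/(8U^2s)$. By (10), $\Psi\ge\rho^2/U^2$ as long as $\mathcal N\not\subseteq\mathcal A$. Hence $\mathcal N\subseteq\mathcal A$ after at most $R_*$ legal moves. By (11) and (12), at most $U\Psi/g\le q$ nodes can be added legally at any step. Therefore $|\mathfrak F_r|\le\min\{q^{2R_*+1},p^q\}$, as required.

It remains to show that accurate scores produce legal moves. Put $e=\zeta/(16U)$.

By (11) and (12), some candidate for addition has true score at least $4g$. The largest estimate is thus at least $2g-e>\zeta$. The selected node has true score at least $\frac23(2g-2e)\ge g$.

If a deletion follows, the enlarged set contains at least $q-1-s\ge48U^3s$ non-neighbors. By (10), one of them has true score at most $\Psi(\mathcal A)/(48U^3s)\le g/(12U)$. The deleted node therefore has true score at most $3g/(12U)+4e\le g/(2U)$.

Once $\mathcal N\subseteq\mathcal A$, non-neighbors have true score $0$ and neighbors have true score at least $4\zeta$. The loop stops, and the final step returns $\mathcal N$.

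*(b)* The set $\mathcal N$ passes, because its estimated scores are at most $2e|\mathcal J|$. Let $\mathcal A\ne\mathcal N$ with $|\mathcal A|\le|\mathcal N|$, and take $\mathcal J=\mathcal N\setminus\mathcal A\ne\emptyset$. Then $|\mathcal A\setminus\mathcal N|\le|\mathcal J|$ and $G(\mathcal A\cup\mathcal J,\mathcal J)\ge4\zeta|\mathcal J|$. The estimate is at least $(2\zeta-2e)|\mathcal J|>\zeta|\mathcal J|$, so $\mathcal A$ does not pass. ∎

## Appendix B: Facts about Gaussian Vectors

By Assumption 1, any finite collection $x$ of process values has covariance between $\mathbf I$ and $U\mathbf I$. We use the following standard facts.

**(F1) Quadratic forms [19].** A centered quadratic form $Y$ in at most $4n$ such variables, with matrix norm at most one, can be written as $\sum_i\lambda_i(g_i^2-1)$. Here the $g_i$ are independent standard normals and $|\lambda_i|\le U$. Consequently,
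$$\mathrm P\{|Y|>z\sqrt n\}\le2e^{-c\min\{z^2,z\sqrt n\}}.$$
A positive semidefinite form in any number of variables, with mean $m$ and matrix norm at most $k$, exceeds $2m+3Ukz$ with probability at most $e^{-z}$.

**(F2) Near symmetry.** For $Y$ as in (F1) and any odd $1$-Lipschitz function $\psi$, we have $|\mathrm E\psi(Y)|\le C$. Indeed, by the $L^1$ Berry–Esseen theorem [20], the Wasserstein distance from $Y$ to the centered normal law of equal variance is at most $C\sum|\lambda_i|^3/\sum\lambda_i^2$.

**(F3) Poincaré inequality and concentration [21].** For locally Lipschitz $f$, $\operatorname{Var}f(x)\le U\,\mathrm E\|\nabla f\|^2$. For every Borel set $A$,
$$\mathrm P(A)\,\mathrm P\{\operatorname{dist}(x,A)\ge2\sqrt{Uz}\}\le e^{-z}.$$

**(F4) Weakly correlated segments.** Let $x,x'$ be two collections with $\|\operatorname{Cov}(x,x')\|_2\le\eta\le1$. Let $f,g$ be square-integrable Hilbert-space-valued functions, with $f$ even. Then
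$$|\mathrm E\langle f(x),g(x')\rangle-\langle\mathrm Ef,\mathrm Eg\rangle|\le\eta^2\big(\mathrm E\|f\|^2\,\mathrm E\|g\|^2\big)^{1/2}.$$
To see this, pass to canonical coordinates, whose correlations $\eta_i$ are at most $\eta$. Expansion in orthonormal Hermite polynomials gives $\mathrm E\langle f,g\rangle=\sum_\beta\langle f_\beta,g_\beta\rangle\prod_i\eta_i^{\beta_i}$. The terms of degree one vanish because $f$ is even. Cauchy–Schwarz bounds the terms of higher degree.

## Appendix C: Proof of Lemma IV.2

In this appendix, $\mathbf R$ denotes $(\mathbf R_V[m])_{|m|\le M}$ and $\mathbf Z=\widehat{\mathbf R}-\mathbf R$. Define $\boldsymbol\Xi\in\mathcal P$ by soft thresholding the noise:
$$\Xi_{il}[m]=\operatorname{sgn}(Z_{il}[m])\,(|Z_{il}[m]|-\tau_m)_+\quad(|m|\le L),$$
with $\boldsymbol\Xi[m]=\mathbf 0$ for $|m|>L$. We will show that $\widehat{\mathbf S}$ is close to $\mathbf S_V+\boldsymbol\Xi$.

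The constants in Steps 1–3 do not depend on $c_0\le1$. Once $c_0$ is fixed, we take $C_1$ large enough that $\sigma\le c_0n$. Then $(L+1)\sigma\le2c_0n$.

We twice use the following discretization. There is a fixed set of $e^{C\sigma}$ pairs $(\theta,\mathbf u)$, $\|\mathbf u\|=1$, such that
$$\sup_\theta\|\mathbf P(\theta)\|_2\le4\max_{(\theta,\mathbf u)}|\mathbf u^H\mathbf P(\theta)\mathbf u| \tag{13}$$
for every Hermitian $|V|\times|V|$ trigonometric polynomial of degree at most $8n$. This follows from Bernstein's derivative inequality and a $1/4$-net of the sphere.

**Step 1: Filtering the data.** Let $x$ be the segment and $x^\circ$ its last $M$ samples, both extended by zeros. For $\boldsymbol\Delta\in\mathcal P$, with $*$ denoting convolution,
$$\langle\boldsymbol\Delta,\widehat{\mathbf R}(x)\rangle=B_\Delta(x,x),\qquad B_\Delta(x,h)=\frac{\langle h,\boldsymbol\Delta*x\rangle-\langle h^\circ,\boldsymbol\Delta*x^\circ\rangle}{n}.$$
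The bilinear form $B_\Delta$ is symmetric. Let $\mathcal C$ be the convex set of segments such that
$$\|\boldsymbol\Delta*x\|+\|\boldsymbol\Delta*x^\circ\|\le C\sqrt n\,\|\boldsymbol\Delta\| \tag{14}$$
for all $\boldsymbol\Delta$ supported on $|m|\le L$. We claim that $\mathrm P(\mathcal C^c)\le n^{-10}/3$ for a suitable $C$.

For $h\in\{x,x^\circ\}$, put $\mathbf C_h[m]=\sum_th[t+m]h^T[t]$. Then
$$\|\boldsymbol\Delta*h\|^2=\int_0^1\operatorname{tr}\big(\boldsymbol\Delta^H\boldsymbol\Delta\,\mathbf C_h\big)(\theta)\,d\theta .$$
Let $\mathbf H_k(\theta)\succeq\mathbf 0$ be the Fejér mean of $\mathbf C_h$, with lag weights $(1-|m|/k)_+$, and take $k=4(L+1)$. The polynomial $\boldsymbol\Delta^H\boldsymbol\Delta$ has degree at most $2L$. We may therefore replace $\mathbf C_h$ in the integral by $2\mathbf H_k-\mathbf H_{k/2}\preceq2\mathbf H_k$.

For a unit vector $\mathbf u$, the quantity $\mathbf u^H\mathbf H_k(\theta)\mathbf u$ is a positive semidefinite form in $h$, with norm at most $k$ and mean at most $2nU$. By (F1) and (13), $\sup_\theta\|\mathbf H_k(\theta)\|_2\le C(n+k\sigma)\le Cn$ with the required probability. This proves the claim.

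**Step 2: Moments of $\boldsymbol\Xi$.** By (F2), each entry of $\mathrm E\boldsymbol\Xi[m]$ has magnitude at most $C/n$. If $K\le q^2$, the thresholds vanish and $\mathrm E\boldsymbol\Xi=\mathbf 0$. Otherwise $q^2/n<\varepsilon^2$. In both cases,
$$\|\mathrm E\boldsymbol\Xi\|\le C\varepsilon,\qquad\sup_\theta\|\mathrm E\boldsymbol\Xi(\theta)\|_2\le C(L+1)q/n\le Cc_0. \tag{15}$$

Fix $\theta$ and unit vectors $\mathbf u,\mathbf v$. Let $f(x)$ be the real or imaginary part of $\mathbf u^H\boldsymbol\Xi(\theta)\mathbf v$. Almost everywhere, its differential is $2B_\Delta(x,\cdot)$ for some $\boldsymbol\Delta\in\mathcal P$ supported on $|m|\le L$, with
$$\|\boldsymbol\Delta\|^2\le\sum_{|m|\le L}\sum_{i,l}|u_i|^2|v_l|^2\,\mathbf 1\{|Z_{il}[m]|\ge\tau_m\}\le2L+1 .$$
If $K>q^2$, then $\tau_m\sqrt n=(|m|/(D-1))^\alpha$, and summing the tails in (F1) gives $\mathrm E\|\boldsymbol\Delta\|^2\le CD$. If $K\le q^2$, the same bound holds because $D=1+W$.

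On $\mathcal C$, (14) gives $\|\nabla f\|\le C\|\boldsymbol\Delta\|/\sqrt n$. Everywhere we have $\|\nabla f\|\le C\|x\|$, and $\mathrm E\|x\|^4\le Cn^4$. The Poincaré inequality now yields
$$\operatorname{Var}f\le C\min\{D,L+1\}/n. \tag{16}$$

**Step 3: The set $\mathcal T$.** On the convex set $\mathcal C$, the function $f$ is $C\sqrt{(L+1)/n}$-Lipschitz. By (16), the set
$$\{x\in\mathcal C:|f-\mathrm Ef|\le C\sqrt{(L+1)/n}\}$$
has probability at least $1/2$. Apply (F3) to this set with $z=C\sigma$, and then use (13) and (15). Outside an event of probability $n^{-10}/3$, every $x\in\mathcal C$ satisfies $\sup_\theta\|\boldsymbol\Xi(\theta)\|_2\le C\sqrt{c_0}$. Fix $c_0$ so that this bound is at most $1/4$.

Let $\mathcal T$ consist of the segments $x\in\mathcal C$ for which, for all $m$ and $h\in\{x,x^\circ\}$,
$$\sup_\theta\|\boldsymbol\Xi(\theta)\|_2\le\tfrac14,\qquad\|\mathbf Z[m]\|_\infty\le C\sqrt{\sigma/n},\qquad\|\mathbf C_h[m]-\mathrm E\mathbf C_h[m]\|_\infty\le C\sqrt{n\sigma}.$$
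By (F1) and a union bound, $\mathrm P(\mathcal T^c)\le n^{-10}$.

If $L<M$, then $W/L\le2\sigma/c_0$ and $K>q^2$. For $|m|>L$ we get
$$\tau_m\ge c\,\varepsilon\sigma^{-1-\alpha}\ge c\sqrt{C_1\sigma/n}.$$
So for large $C_1$, on $\mathcal T$, the sequence $\boldsymbol\Xi$ is the soft threshold of $\mathbf Z$ at all lags $|m|\le M$.

**Step 4: Bias and variance.** By (4), we have $J(\mathbf R)\le\varepsilon^2$, the sequence $\mathbf R$ satisfies (3), and $\sum_{|m|>M}\|\mathbf R_V[m]\|\le\varepsilon$. On $\mathcal T$, the point $\mathbf P_0=\mathbf R+\boldsymbol\Xi$ therefore lies in $\mathcal K$.

Put $\boldsymbol\Gamma=\mathbf Z-\boldsymbol\Xi$. On $\mathcal T$, soft thresholding gives $|\langle\boldsymbol\Gamma,\mathbf P\rangle|\le J(\mathbf P)$ for all $\mathbf P$, and $\langle\boldsymbol\Gamma,\boldsymbol\Xi\rangle=J(\boldsymbol\Xi)$. Since $\widehat{\mathbf R}=\mathbf P_0+\boldsymbol\Gamma$, comparing the objective (2) at $\widehat{\mathbf S}$ and at $\mathbf P_0$ gives
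$$\tfrac12\|\widehat{\mathbf S}-\mathbf P_0\|^2\le\big[J(\mathbf P_0)-\langle\boldsymbol\Gamma,\mathbf P_0\rangle\big]-\big[J(\widehat{\mathbf S})-\langle\boldsymbol\Gamma,\widehat{\mathbf S}\rangle\big]\le2J(\mathbf R)\le2\varepsilon^2 .$$
Thus $\|\widehat{\mathbf S}-\mathbf S_V-\boldsymbol\Xi\|\le3\varepsilon$ on $\mathcal T$.

Off $\mathcal T$, this norm is at most $C\sqrt q+\|\mathbf Z\|$, whose fourth moment is at most $Cn^4$. Since $n\ge\varepsilon^{-2}$, Cauchy–Schwarz gives
$$\mathrm E\|\widehat{\mathbf S}-\mathbf S_V-\boldsymbol\Xi\|^2\le C\varepsilon^2 .$$
Together with (15) and (16), this proves (5) and (6).

**Step 5: Stability.** Let $x\in\mathcal T$, $x'=x+d$ and $\boldsymbol\Delta=\widehat{\mathbf S}(x')-\widehat{\mathbf S}(x)$. Adding the optimality conditions of the two convex programs gives
$$\|\boldsymbol\Delta\|^2\le\langle\boldsymbol\Delta,\widehat{\mathbf R}(x')-\widehat{\mathbf R}(x)\rangle=2B_\Delta(x,d)+B_\Delta(d,d).$$
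Both solutions are feasible, so $\sup_\theta\|\boldsymbol\Delta(\theta)\|_2\le2U$. Hence $|B_\Delta(d,d)|\le4U\|d\|^2/n$.

The lags $|m|\le L$ of $\boldsymbol\Delta$ are covered by (14). If $L<M$, let $\boldsymbol\Delta'$ consist of the remaining lags. By (3), $\sum_m\|\boldsymbol\Delta'[m]\|_1\le C\varepsilon\sigma^{1+\alpha}$. For $h\in\{x,x^\circ\}$, split $\mathbf C_h$ into its mean and its deviation:
$$\|\boldsymbol\Delta'*h\|^2=\sum_{m,m'}\operatorname{tr}\big(\boldsymbol\Delta'[m]\mathbf C_h[m'-m]\boldsymbol\Delta'[m']^T\big)\le2nU\|\boldsymbol\Delta'\|^2+C\varepsilon^2\sigma^{2+2\alpha}\sqrt{n\sigma}.$$
The last term is at most $Cn\xi^2$. Altogether,
$$\|\boldsymbol\Delta\|^2\le C(\|\boldsymbol\Delta\|+\xi)\|d\|/\sqrt n+C\|d\|^2/n,$$
which implies (7). ∎

## Appendix D: Proof of Lemma IV.3

A subscript $k$ refers to the parameters $(n_k,W_k,\varepsilon_k)$.

**Step 1: Parameters.** Since $1/\gamma=2+1/(2\alpha)$, condition (8) gives $t\le K$ and $Dt\le K^2$.

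For small $c_2$ we have $\varepsilon_k\le\sqrt\varepsilon\le1/4$ for all $k\le k_*$. Condition (4) holds for $(W_k,\varepsilon_k)$. Moreover,
$$n_k\ge\max\{W_k,\varepsilon_k^{-2},C_2q\},\qquad K_k\ge K,\qquad\sigma_k\le2\sigma,\qquad D_k/n_k\le k^2D/n .$$
If $L_k=M_k$ for all $k$, then Lemma IV.2 applies to every segment, and we set $\xi_*=0$.

Suppose instead that $L_k<M_k$ for some $k$. Then $W\ge1$ and $n\le C\sigma W$, and (8) gives $K\ge W^\gamma$. There are two cases.

- If $q\le\log n$, then $n\le CW\log n$, so $\sigma\le C\log K$.
- If $q>\log n$, then $n\le CqW$. For large $C_2$ this excludes $n\ge C_2qW$, so $K\ge q^a$.

In both cases $\sigma\le CK^{1/a}$. Put $\Lambda=\sigma^{3+2\alpha}$. Since $a>\max\{6+4\alpha,\ 2\alpha(6+4\alpha)+2\}$ and $K\ge C_2$, a large $C_2$ ensures
$$K\ge C_1(2\sigma)^{3+2\alpha},\qquad\Lambda^2\big(1/K+(q^2/K)^{1/(2\alpha)}\big)\le1 .$$
The first inequality makes Lemma IV.2 applicable to every segment. The second gives $\Lambda^2\le n$ and $\Lambda^2D/n\le1$. Set $\xi_*^2=\varepsilon^2\Lambda/\sqrt n$. Then
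$$\xi_*^2\,\frac Dn=\varepsilon^2\,\frac{\sqrt D}n\,\Lambda\sqrt{D/n}\le\varepsilon^2\frac Kn=\varepsilon^4 .$$
So in all cases,
$$\xi_k\le Ck^{2+2\alpha}\xi_*,\qquad\xi_*\le\varepsilon,\qquad\xi_*\sqrt{D/n}\le\varepsilon^2 .$$

**Step 2: The Neumann series.** Let $\mathbf F=\mathbf I-\mathbf S_V/(2U)$ and $\omega=1-1/(4U)$. At every frequency, $\mathbf F$ and all the $\mathbf F_k$ have spectral norm at most $\omega$. Define
$$\hat{\mathbf y}^{(k_*)}=\frac{\mathbf e_r}{2U},\qquad\hat{\mathbf y}^{(k-1)}=\frac{\mathbf e_r}{2U}+\mathbf F_k\hat{\mathbf y}^{(k)} .$$
Then $\hat{\mathbf y}^{(0)}=\hat{\mathbf y}$ and $\|\hat{\mathbf y}^{(k)}(\theta)\|\le2$. If primes denote a second set of feasible factors, telescoping gives
$$\hat{\mathbf y}'-\hat{\mathbf y}=\sum_k\mathbf F_1'\cdots\mathbf F'_{k-1}(\mathbf F_k'-\mathbf F_k)\hat{\mathbf y}^{(k)}. \tag{17}$$
Since $\mathbf y=\mathbf e_r/(2U)+\mathbf F\mathbf y$, we likewise have
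$$\hat{\mathbf y}-\mathbf y=\sum_k\mathbf F^{k-1}(\mathbf F_k-\mathbf F)\hat{\mathbf y}^{(k)}+\mathbf F^{k_*}(\hat{\mathbf y}^{(k_*)}-\mathbf y). \tag{18}$$
The last term has norm at most $3\omega^{k_*}\le3\varepsilon$.

The vector $\hat{\mathbf y}^{(k)}$ uses only samples more than $W_k$ steps after segment $k$. Their cross-covariance with that segment has norm at most $\sum_{m>W_k}\|\mathbf R_V[m]\|_2\le\varepsilon_k$. Also, $\mathbf F_k$ is an even function of its segment.

Fix $\theta$ and a unit vector $\mathbf u$, and put $\mathbf b=(\mathbf F_k-\mathbf F)\mathbf u$. Apply (F4) to the pair $(\mathbf b,\hat{\mathbf y}^{(k)})$ and to the pair $(\mathbf b\mathbf b^H,\hat{\mathbf y}^{(k)}\hat{\mathbf y}^{(k)H})$. At frequency $\theta$ this gives
$$\big\|\mathrm E[(\mathbf F_k-\mathbf F)\hat{\mathbf y}^{(k)}]\big\|\le2\|\mathrm E\mathbf F_k-\mathbf F\|_2+2\varepsilon_k^2,$$
$$\mathrm E|\mathbf b^H\hat{\mathbf y}^{(k)}|^2\le4\sup_{\|\mathbf v\|=1}\mathrm E|\mathbf v^H\mathbf b|^2+4\varepsilon_k^2 .$$
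Insert these bounds into (18). For the second, take $\mathbf u$ proportional to $\mathbf F^{k-1}\mathbf e_i$. Now use (5), (6) and Minkowski's inequality. Every power of $k$ is summable against $\omega^k$, so
$$\|\mathrm E\hat{\mathbf y}-\mathbf y\|\le C\varepsilon,\qquad\mathrm E\|\hat y_i-y_i\|^2\le C(\varepsilon^2+D/n)\quad(i\in V). \tag{19}$$
The functions $\hat{\mathbf y}$ and $\tilde{\mathbf y}$ have the same law, and they use samples more than $n\ge W$ steps apart. By (F4) and (19),
$$|\mathrm E\widehat G-G|\le C(\varepsilon\sqrt G+\varepsilon^2). \tag{20}$$

**Step 3: Concentration.** Let $\mathcal T_*$ be the event that all $2k_*$ segments lie in their sets $\mathcal T$ and that
$$\|\hat{\mathbf y}_{\mathcal J}\|,\ \|\tilde{\mathbf y}_{\mathcal J}\|\le\beta:=\sqrt G+C\sqrt{d(\varepsilon^2+D/n)}.$$
Since $n_k\ge1/\varepsilon$, the first requirement fails with probability at most $2k_*\varepsilon^{10}\le1/8$. By (19) and Markov's inequality, $\mathrm P(\mathcal T_*)\ge3/4$.

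Let a record $x'$ lie within distance $2\sqrt{Uz}$ of some $x\in\mathcal T_*$. By (7) and (17), passing from $x$ to $x'$ changes each of $\hat{\mathbf y}$ and $\tilde{\mathbf y}$ by at most
$$\nu_z=C\big(\sqrt{z/n}+\xi_*\big).$$
It therefore changes $\widehat G$ by at most $2\beta\nu_z+\nu_z^2$.

Let $m_G$ be a median of $\widehat G$. The sets $\mathcal T_*\cap\{\widehat G\le m_G\}$ and $\mathcal T_*\cap\{\widehat G\ge m_G\}$ each have probability at least $1/4$. Applying (F3) to both gives, for all $z>0$,
$$\mathrm P\{|\widehat G-m_G|>2\beta\nu_z+\nu_z^2\}\le8e^{-z}.$$
Integrating this tail yields $|\mathrm E\widehat G-m_G|\le C(\beta\nu_1+\nu_1^2)$.

Finally, take $z=dt\ge1$. By Step 1, $\nu_z\le C\varepsilon\sqrt d$ and
$$\nu_z\sqrt{dD/n}\le Cd\big(\sqrt{Dt}/n+\xi_*\sqrt{D/n}\big)\le Cd\varepsilon^2 .$$
Combining these bounds with (20), we obtain, with probability at least $1-8e^{-dt}$,
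$$|\widehat G-G|\le C(\varepsilon\sqrt{dG}+d\varepsilon^2)\le G/2+C_3d\varepsilon^2 .\qquad∎$$

## Appendix E: Proof of Theorem V.1

**Step 1: A block that amplifies small covariances.** Put
$$\lambda=\frac2{1+U},\qquad\eta=\frac{U-1}{8U},\qquad A=\frac2{(\lambda\eta)^2},\qquad c_3=\Big(\frac{\lambda\eta}{A+1}\Big)^2 .$$
Suppose first that $c_3s\ge2$, and let $d$ be the largest power of two not exceeding $c_3s$. The block consists of nodes $1,2$ and $d$ further nodes. On the latter, let $\mathbf H$ be the symmetric orthogonal Sylvester–Hadamard matrix, with entries $\pm d^{-1/2}$, and let $\mathbf u,\mathbf v$ be two of its columns. Pad these with zeros and set
$$\boldsymbol\Omega_0=\lambda\big[\mathbf I+\eta(\mathbf e_1\mathbf u^T+\mathbf u\mathbf e_1^T+\mathbf e_2\mathbf v^T+\mathbf v\mathbf e_2^T+\mathbf H)\big].$$
The pair $(1,2)$ has entry zero. Every other pair of distinct nodes has an entry of magnitude $\lambda\eta/\sqrt d\ge(A+1)\rho$, because $s\le\rho^{-2}$.

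If $c_3s<2$, use a block of two nodes, with $\boldsymbol\Omega_0=\lambda\mathbf I$, $\mathbf u=\mathbf e_1$ and $\mathbf v=\mathbf e_2$.

In both cases the block has at most $s+1$ nodes, and $\|\mathbf u\mathbf v^T\|_\infty\le C/s$. The eigenvalues of $\boldsymbol\Omega_0^{-1}$ lie in a compact subinterval of $(1,U)$ that depends only on $U$.

For a polynomial $f(\theta)=\sum_{m\ge0}f_me^{-j2\pi\theta m}$ with real coefficients, define
$$\mathbf S_f=\boldsymbol\Omega_0^{-1}+f\,\mathbf u\mathbf v^T+f^*\mathbf v\mathbf u^T .$$
Call $f$ *admissible* if, for a sufficiently small constant $c_4\le1/2$,
$$\|f\|=A\rho,\qquad\sup|f|\le c_4,\qquad\sum_mm^\alpha|f_m|\le c_4s\mu .$$
For admissible $f$, Assumptions 1, 2 and 4 hold. The resolvent identity gives, at each frequency,
$$\|\mathbf S_f^{-1}-\boldsymbol\Omega_0\|_2\le|f|,\qquad|(\mathbf S_f^{-1})_{12}|\ge(\lambda\eta)^2|f|-|f|^2\ge|f|/A .$$
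The diagonal entries of $\mathbf S_f^{-1}$ are at most one. So Assumption 3 also holds, and the perturbation adds exactly the edge $(1,2)$.

Let $\mathrm P_0$ be the law of the white process formed by $B=\lfloor p/(s+1)\rfloor\ge\sqrt p$ independent unperturbed blocks, with the remaining nodes independent and of unit variance. An alternative perturbs one block by an admissible $f$. All these processes belong to $\mathcal M$.

**Step 2: The term $W_0$.** Take $f=A\rho e^{-j2\pi\theta N}$. It is admissible if $N\le cW_0$ and $\rho_0$ is small. A record of length $N$ contains no two samples at lag $N$, so it has law $\mathrm P_0$ under this alternative. The two graphs differ, and every method errs with probability at least $1/2$ on one of the two processes.

For any $N$, both processes satisfy Assumptions 1–3 and $\sum_{m\ne0}\|\mathbf R[m]\|_\infty\le C\rho/s$. This proves the last assertion of the theorem.

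**Step 3: A second-moment criterion.** Let $\mathcal L_f$ be the likelihood ratio of $N$ samples of a perturbed block against an unperturbed one. We claim that no method succeeds on $\mathcal M$ if some prior on admissible $f$ satisfies
$$\chi:=\mathrm E_{f,f'}\mathrm E_0[\mathcal L_f\mathcal L_{f'}]\le\tfrac{16}9e^{\ell/4}, \tag{21}$$
where $f,f'$ are independent draws.

Indeed, a successful method outputs one of the $B$ alternative graphs with $\mathrm P_0$-probability at most $\delta/B\le\frac12e^{-\ell/2}$. Under the corresponding mixture, it outputs that graph with probability at least $3/4$. Cauchy–Schwarz gives $\frac9{16}\le\frac89e^{-\ell/4}$, which is false because $\ell\ge\log64$.

To compute $\chi$, write the covariance of the block record as $\boldsymbol\Sigma_0^{1/2}(\mathbf I+\mathbf X_f)\boldsymbol\Sigma_0^{1/2}$. Then $\mathbf X_f$ has rank at most $2N$, and $\|\mathbf X_f\|_2\le\sup|f|$. If $\sup|f|,\sup|f'|\le\varphi\le1/2$, Gaussian integration and the series for the logarithm give
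$$\mathrm E_0[\mathcal L_f\mathcal L_{f'}]=\det(\mathbf I-\mathbf X_f\mathbf X_{f'})^{-1/2}\le\exp\big(\tfrac12\operatorname{tr}(\mathbf X_f\mathbf X_{f'})+N\varphi^4\big). \tag{22}$$

**Step 4: The term $\ell/\rho^2$.** The constant function $f=A\rho$ is admissible. For it, (22) gives $\chi\le\exp(2NA^2\rho^2)$. Thus (21) holds when $N\le c\ell/\rho^2$.

**Step 5: The middle term.** Let $\kappa=c_5(W_0\ell)^\gamma$ for a small $c_5\le1$. We may assume $\kappa\ge\max\{\ell,\rho^2W_0\}$, since otherwise Steps 2 and 4 suffice. From $W_0\ell\ge\kappa^{2+1/(2\alpha)}$ we get
$$\kappa\rho^2\le\kappa^2/W_0\le\ell\,\kappa^{-1/(2\alpha)}. \tag{23}$$
Put $k=\lceil\kappa\rceil$ and $b=\lceil\kappa/\ell\rceil$. Divide the lags $1,\dots,kb$ into $k$ groups of size $b$. Independently in each group, choose one lag uniformly and give it the coefficient $\pm A\rho/\sqrt k$ with a fair random sign. All other coefficients are zero. Then $\|f\|=A\rho$, and for small $c_5$,
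$$\sum_mm^\alpha|f_m|\le A\rho\sqrt k\,(kb)^\alpha\le C\rho\,\kappa^{\alpha/\gamma}\ell^{-\alpha}=Cc_5^{\alpha/\gamma}s\mu\le c_4s\mu .$$
Apply Hoeffding's inequality on a grid of $Ckb$ frequencies, and then Bernstein's derivative inequality. With probability at least $3/4$,
$$\sup|f|\le\varphi:=C\rho\sqrt{\log\kappa}.$$
By (23), $\varphi^4\le C\rho^2\ell/\kappa\le C\rho^2$. Hence $\varphi\le c_4$ for small $\rho_0$. Conditioning on $\sup|f|\le\varphi$ therefore gives a prior on admissible functions.

Let $N\le c_6\kappa/\rho^2$. Then $N\varphi^4\le Cc_6\ell$. Since $f_0=f_0'=0$, direct calculation gives
$$\tfrac12\operatorname{tr}(\mathbf X_f\mathbf X_{f'})=\sum_{m\ge1}w_mf_mf_m',\qquad w_m=(N-m)_+(\mathbf u^T\boldsymbol\Omega_0\mathbf u)(\mathbf v^T\boldsymbol\Omega_0\mathbf v)\in[0,N].$$
Put $z=NA^2\rho^2/k\le c_6A^2$, which is at most one for small $c_6$. Apply (22), and then remove the conditioning at the cost of a factor $(4/3)^2$. In each group, two independent draws select the same lag with probability $1/b$. Since $k/b\le2\ell$,
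$$\chi\le\tfrac{16}9e^{Cc_6\ell}\Big(1+\frac{\cosh z-1}b\Big)^k\le\tfrac{16}9\exp\big(Cc_6\ell+2z^2\ell\big).$$
For small $c_6$, this gives (21). Thus $N^\star$ exceeds a constant multiple of each of the three terms, and hence of their sum. ∎

## References

[1] A. Jung, "Learning the conditional independence structure of stationary time series: A multitask learning approach," arXiv:1404.1361, 2014.

[2] R. Dahlhaus, "Graphical interaction models for multivariate time series," *Metrika*, vol. 51, 2000.

[3] G. Hannak, A. Jung, and N. Görtz, "On the information-theoretic limits of graphical model selection for Gaussian time series," arXiv:1403.0740, 2014.

[4] A. Jung, G. Hannak, and N. Görtz, "Graphical LASSO based model selection for time series," arXiv:1410.1184, 2014.

[5] J. K. Tugnait, "On sparse high-dimensional graphical model learning for dependent time series," *Signal Processing*, vol. 197, 2022.

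[6] M. Fiecas, C. Leng, W. Liu, and Y. Yu, "Spectral analysis of high-dimensional time series," arXiv:1810.11223, 2018.

[7] N. Deb, A. Kuceyeski, and S. Basu, "Regularized estimation of sparse spectral precision matrices," arXiv:2401.11128, 2024.

[8] L. Wang, L. Shen, and Z. Zhou, "Sparse spectral precision matrix estimation for high-dimensional time series," arXiv:2611.41520, 2026.

[9] J. K. Tugnait, "Conditional independence graph learning from dependent data via time-delay embedding," arXiv:2611.34616, 2026.

[10] N. Tran, O. Abramenko, and A. Jung, "On the sample complexity of graphical model selection from non-stationary samples," arXiv:1701.04724, 2017.

[11] O. V. Lepski and V. G. Spokoiny, "Minimax nonparametric hypothesis testing: The case of an inhomogeneous alternative," *Bernoulli*, vol. 5, 1999.

[12] Yu. I. Ingster and I. A. Suslina, "Minimax nonparametric hypothesis testing for ellipsoids and Besov bodies," *ESAIM Probab. Stat.*, vol. 4, 2000.

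[13] Y. Baraud, "Non-asymptotic minimax rates of testing in signal detection," *Bernoulli*, vol. 8, 2002.

[14] C. Butucea and N. Stepanova, "Adaptive variable selection in nonparametric sparse additive models," arXiv:1508.06660, 2015.

[15] N. Agarwal, B. Bullins, and E. Hazan, "Second-order stochastic optimization for machine learning in linear time," *J. Mach. Learn. Res.*, vol. 18, 2017.

[16] T. Zhang, "Adaptive forward-backward greedy algorithm for learning sparse representations," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[17] S. Shalev-Shwartz, N. Srebro, and T. Zhang, "Trading accuracy for sparsity in optimization problems with sparsity constraints," *SIAM J. Optim.*, vol. 20, 2010.

[18] S. Misra, M. Vuffray, and A. Y. Lokhov, "Information theoretic optimal learning of Gaussian graphical models," in *Proc. COLT*, 2020.

[19] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, 2000.

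[20] L. Goldstein, "Bounds on the constant in the mean central limit theorem," *Ann. Probab.*, vol. 38, 2010.

[21] B. Maurey, "Some deviation inequalities," *Geom. Funct. Anal.*, vol. 1, 1991.

[22] B. Dumitrescu, *Positive Trigonometric Polynomials and Signal Processing Applications*. Springer, 2007.
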